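# Asymptotically Tight Converses for Rate-Distortion Based Secrecy with Nearly Equal Side Information at the Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source coding with side information at a legitimate receiver and at an eavesdropper is considered, with secrecy measured by the least distortion the eavesdropper can attain. A converse having the form of the Song–Cuff–Poor inner bound is derived for finite sources, with no ordering assumed between the receivers. It covers two classes of side information: continuous-output channels that lie a distance $\epsilon$ apart on a smooth path, and very noisy finite-output channels of strength $\epsilon$. As $\epsilon\to0$, under a nondegeneracy condition, the bounds meet for lossless compression and for lossy compression at the Wyner–Ziv rate. For vector Gaussian sources with Gaussian side information and quadratic distortion, the corresponding nondegenerate limit region is determined at every rate. The main tool is a dimension-free inequality: along a smooth path of memoryless channels, the second derivative of the $n$-letter mutual information is at most a constant times $n$, for every input distribution. A ternary example is solved in closed form.

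## I. Introduction

Lossy source coding with side information at a legitimate receiver and an eavesdropper was solved in [2] with equivocation as the measure of secrecy. Song, Cuff and Poor [1] measured secrecy by the eavesdropper's distortion instead. They obtained an inner bound by superposition coding and left its optimality open. Their outer bound lets the eavesdropper ignore the message, so it can be tight only when the message is useless to her.

The usual converse technique does not apply. The sum identity of [4] produces an auxiliary variable that contains part of the legitimate receiver's side information. The eavesdropper cannot compute an estimate from such a variable, so it gives no upper bound on her distortion.

The model in [1] was motivated by the result of [5] that an arbitrarily small key rate forces maximal distortion. The corresponding question for side information is how much secrecy an arbitrarily small difference between the receivers provides. The answer does not vanish with the difference, because the secrecy condition of [1] involves only the sign of a difference of mutual informations. Nor does it follow from continuity, because a long code can place a decoding threshold between two channels however close they are.

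We answer this question for smooth continuous-output side information and for very noisy finite-output side information, under a nondegeneracy condition. For every finite source and all finite distortion measures, the scheme of [1] is optimal in the limit, both for lossless compression and at the Wyner–Ziv rate [3]. In the quadratic vector Gaussian problem it is optimal in the limit at all rates.

The proof differentiates the mutual information of the code along a path from one receiver's channel to the other's. The first derivative depends only on the posteriors of single source symbols [6], [7], and the eavesdropper knows these. What is needed in addition is a one-sided bound on the second derivative that holds for every code. For Gaussian channels, mutual information is concave in the signal-to-noise matrix [9], [10], but Kireeva and Mourrat [11] showed that concavity fails for other channels. We show that along a smooth path it fails by at most a constant per letter.

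The calculation adapts the second variation of entropy from optimal transport [13]. Very noisy channels are handled by Lindeberg replacement, as in [14]. Estimation errors of one code on two scalar Gaussian channels, which are always ordered, were compared in [12].

## II. Preliminaries

### A. Notation

Logarithms are natural. The sequence $X^n$ with its $i$th entry removed is $X^{\setminus i}$. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm, $\preceq$ is the positive semidefinite order, and $\operatorname{Var}$ is the trace of the covariance. Except in Theorem 4, the source alphabet $\mathcal X$ is finite, and $\ell=\log|\mathcal X|$.

We often use the following fact and its conditional form. If $A-X-Y$ is a Markov chain, then
$$I(X;Y|A)=I(X;Y)-I(A;Y)\le I(X;Y).\tag{1}$$

### B. Gaussian Channels

**Lemma 1** ([8], [9], [10]). *Let $Z$ be a random vector with finite moments of all orders. Let $Y_S=S^{1/2}Z+N$, where $N$ is an independent standard Gaussian vector. On the cone $S\succeq0$, the function $I(Z;Y_S)$ is concave and continuously differentiable. Its gradient is $\frac12\mathbb E\operatorname{Cov}(Z|Y_S)$, which is nonincreasing in $S$.*

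We call $S$ the SNR matrix of the observation $Y_S$.

### C. A Semiconcavity Lemma

**Definition 1.** A *smooth path* consists of positive densities $w_t(y|x)$ on $\mathbb R^d$ and vector fields $v_t(y|x)$, for $t\in[0,1]$ and $x\in\mathcal X$, satisfying
$$\partial_t w+\operatorname{div}(wv)=0.\tag{2}$$
We require $\log w$ and $v$ to be smooth in $(t,y)$. Uniformly in $t$, they and each of their derivatives must grow at most polynomially in $y$, and $w$ must decay at least exponentially.

Two examples show the scope of the definition.

- Let $Y_t=f_t(X)+N$ with $f_t$ smooth in $t$, and take $v=\partial_tf_t(x)$. The noise may be Gaussian, logistic, or have any other density meeting the growth conditions.
- Take any smooth family of finite-output channels with positive transition probabilities. Label the outputs by distinct real numbers and add Gaussian noise of any fixed positive variance. Then $v=-w^{-1}\int_{-\infty}^y\partial_tw$. This function and its $t$-derivatives are bounded by the Gaussian tail estimate, and (2) controls the $y$-derivatives.

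With $\nabla$ acting on $y$, define
$$s=\nabla\log w,\qquad L=\nabla s,\qquad J=\nabla v,\qquad a=\partial_tv+Jv.$$
Let $\|g\|_q=\sup_{t,x}\big(\int|g|^qw_t(y|x)\,dy\big)^{1/q}$, and set
$$\kappa=\|J\|_2^2+2\|J\|_2\|v\|_4\|s\|_4+\|L\|_2\|v\|_4^2+\|a\|_2\|s\|_2+2\|v\|_4^2\|s\|_4^2 .$$

**Lemma 2 (Semiconcavity).** *Let $X^n$ have any distribution on $\mathcal X^n$. Let $Y_t^n$ be its output through the memoryless channel $w_t$ of a smooth path, and put $I(t)=I(X^n;Y_t^n)$. Then*
$$I'(t)=\sum_{i=1}^n\mathbb E\operatorname{tr}\operatorname{Cov}(v_i,s_i\,|\,Y_t^n),\qquad I''(t)\le n\kappa,$$
*where $v_i$ and $s_i$ are evaluated at the $i$th input and output. If $n=1$, then also $I''(t)\ge-\kappa$.*

The proof is given in Section IV-A.

## III. Problem Setup and Main Results

### A. Problem Setup

The triple $(X^n,B^n,W^n)$ is i.i.d., and $X$ has full support. An encoder, possibly stochastic, maps $X^n$ to a message $M\in\mathcal M$. The legitimate receiver reconstructs the source from $(M,B^n)$, and the eavesdropper does so from $(M,W^n)$. Their per-letter distortion measures $d_b$ and $d_w$ are real-valued, with finite reconstruction alphabets.

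**Definition 2.** The triple $(R,D_b,D_w)$ is *achievable* if, for every $\gamma>0$ and all large $n$, there is a code such that:

- $\frac1n\log|\mathcal M|\le R+\gamma$;
- the legitimate receiver's expected average distortion is at most $D_b+\gamma$;
- every eavesdropper decoder has expected average distortion at least $D_w-\gamma$.

The pair $(R,D_w)$ is *losslessly achievable* if this holds with the second condition replaced by a block error probability of at most $\gamma$.

For an observation $A$, let $\delta_b(A)$ and $\delta_w(A)$ be the least expected distortions in estimating $X$ from $A$. Auxiliary variables always satisfy $U-V-X-(B,W)$. Define
$$\Delta(U)=I(X;B|U)-I(X;W|U).$$
By (1), $I(V;B|U)-I(V;W|U)=\Delta(U)-\Delta(V)$. The Wyner–Ziv rate is
$$R_{\rm WZ}(D)=\min\{I(X;V|B):\ \delta_b(V,B)\le D\}.$$

**Property 1.** *The values of $I(X;V|B)$, $\delta_b(V,B)$, $\delta_w(U,W)$ and $\Delta(U)-\Delta(V)$ attained by any auxiliary pair are also attained with $|\mathcal U|\le|\mathcal X|+4$ and $|\mathcal V|\le(|\mathcal X|+4)^2$. They are continuous on the compact set of such distributions.*

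Indeed, each value is an average of continuous functions of the posteriors $P_{X|U}$ and $P_{X|V}$. Apply Carathéodory's theorem first to $U$, and then to $V$ for each value of $U$. When $V=X$, only the first step is needed.

**Theorem 1** ([1, Theorem 1 and Corollary 2]). *The triple $(R,D_b,D_w)$ is achievable if, for some $U$ and $V$,*
$$R\ge I(X;V|B),\quad D_b\ge\delta_b(V,B),\quad D_w\le\delta_w(U,W),\quad \Delta(U)>\Delta(V).$$
*The pair $(R,D_w)$ is losslessly achievable if $R\ge H(X|B)$, $D_w\le\delta_w(U,W)$ and $\Delta(U)>0$ for some $U$.*

The version for continuous side information follows from the finite-alphabet version. Quantize the posterior $P_{X|B}$. Strengthen the eavesdropper by splitting $P_{X|W}$, with barycentric weights, among the vertices of its cell in a fine triangulation of the simplex. All the quantities above converge as the mesh tends to zero.

### B. Nearly Equal Side Information

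We consider two families indexed by $\epsilon$. Each has a limiting observation $T$ and a first-order advantage $\Gamma$.

**Definition 3.** The side information is *smooth* if $W=Y_0$ and $B=Y_\epsilon$ on a fixed smooth path, with $0<\epsilon\le1$. In this case $T=Y_0$ and
$$\Gamma(U)=\mathbb E\operatorname{tr}\operatorname{Cov}(v,s\,|\,U,Y_0),$$
where $v$ and $s$ are taken at $t=0$.

**Definition 4.** The side information is *very noisy* if $B$ and $W$ have finite alphabets and, for $0<\epsilon\le1/64$,
$$P_{B|X}(b|x)=q_B(b)\big(1+\sqrt\epsilon\,\xi_B(b,x)\big),\qquad P_{W|X}(w|x)=q_W(w)\big(1+\sqrt\epsilon\,\xi_W(w,x)\big).$$
Here $q_B,q_W$ are fixed distributions, and $\xi_B,\xi_W$ are fixed functions bounded by one in absolute value. Let $f_B(x)$ be the vector with entries $\sqrt{q_B(b)}\,\xi_B(b,x)$, and define $f_W$ likewise. In this case $T$ is constant and
$$\Gamma(U)=\tfrac12\mathbb E\big[\operatorname{Var}(f_B(X)|U)-\operatorname{Var}(f_W(X)|U)\big].$$

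In the very noisy case, Taylor expansion of $u\log u$ gives
$$I(X;B)=\tfrac\epsilon2\operatorname{Var}f_B(X)+O(\epsilon^{3/2})\tag{3}$$
uniformly over input distributions, and similarly for $W$. In the smooth case, Lemma 2 with $n=1$ gives the corresponding expansion. In both cases the channels converge in total variation. Hence, uniformly over auxiliary variables,
$$\begin{gathered}\Delta(U)/\epsilon\to\Gamma(U),\qquad I(X;V|B)\to I(X;V|T),\\ \delta_b(V,B)\to\delta_b(V,T),\qquad \delta_w(U,W)\to\delta_w(U,T).\end{gathered}\tag{4}$$

### C. Main Converse Result

**Theorem 2.** *Let the side information be smooth or very noisy. There is a constant $c$, depending only on the family of channels, for which the following holds. Put $r(\epsilon)=\kappa\epsilon^2$ in the smooth case and $r(\epsilon)=c\,\epsilon^{7/6}$ in the very noisy case.*

*(a) If $(R,D_w)$ is losslessly achievable, then for some $U$,*
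$$R\ge H(X|B),\qquad D_w\le\delta_w(U,W),\qquad \Delta(U)\ge-r(\epsilon).$$

*(b) If $(R,D_b,D_w)$ is achievable, then for some $U$ and $V$,*
$$R\ge I(X;V|B)-c\epsilon,\qquad D_b\ge\delta_b(V,B),\qquad D_w\le\delta_w(U,W),$$
$$\Delta(U)-\Delta(V)\ge-r(\epsilon)-c\epsilon\sqrt{R-R_{\rm WZ}(D_b)+c\epsilon}.\tag{5}$$

By (4), $\Delta$ is of order $\epsilon$. The error in part (a) is of smaller order, and so is the error in (5) when the rate approaches the Wyner–Ziv rate.

### D. Lossless Compression and Compression at the Wyner–Ziv Rate

Call a triple a *limit point* if it is the limit of triples achievable along some sequence $\epsilon_k\to0$. Define lossless limit points in the same way.

**Theorem 3.** *Let the side information be smooth or very noisy.*

*(a) Suppose $\Gamma(U_1)>0$ for some $U_1$. Then $(R,D_w)$ is a lossless limit point if and only if*
$$R\ge H(X|T),\qquad D_w\le\max_{U:\ \Gamma(U)\ge0}\delta_w(U,T).$$

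*(b) Suppose $\Gamma(U_1)>\Gamma(V_1)$ for some auxiliary pair. Let $D_b\ge\delta_b(X)$, and let $R=\min\{I(X;V|T):\delta_b(V,T)\le D_b\}$. Then $(R,D_b,D_w)$ is a limit point if and only if, for some $U$ and $V$,*
$$R\ge I(X;V|T),\quad D_b\ge\delta_b(V,T),\quad D_w\le\delta_w(U,T),\quad \Gamma(U)\ge\Gamma(V).$$

*In both parts, each such point is approached along every sequence $\epsilon\to0$.*

The nondegeneracy hypotheses say that, to first order, the eavesdropper's channel is not more capable in (a) and not less noisy in (b). They are used only for achievability.

### E. Gaussian Sources

Let $X\sim\mathcal N(0,K)$ be a vector with $K\succ0$. Let $B$ and $W$ be Gaussian observations of $X$ with SNR matrices $S+\epsilon A_B\succeq0$ and $S+\epsilon A_W\succeq0$ for small $\epsilon>0$. The distortions are quadratic forms in the error, with matrices $\Lambda_b,\Lambda_w\succeq0$. None of these matrices need commute. Put
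$$A=A_B-A_W,\qquad K_0=(K^{-1}+S)^{-1}.$$

**Theorem 4.** *Suppose $A$ has a positive eigenvalue. Then $(R,D_b,D_w)$ is a limit point if and only if there are matrices $0\prec E_2\preceq E_1\preceq K_0$ with*
$$R\ge\frac12\log\frac{\det K_0}{\det E_2},\quad D_b\ge\operatorname{tr}(\Lambda_bE_2),\quad D_w\le\operatorname{tr}(\Lambda_wE_1),\quad \operatorname{tr}\big(A(E_1-E_2)\big)\ge0.$$

## IV. Proofs

### A. Proof of the Semiconcavity Lemma

Stack the vectors $s,v,a$ of the $n$ coordinates into vectors in $\mathbb R^{nd}$. The Jacobians $J$ and $L$ are then block diagonal. Let $p$ be the density of $Y_t^n$. A bar denotes conditional expectation given $Y_t^n$, and $C_{fg}=\operatorname{Cov}(f,g|Y_t^n)$. The growth conditions in Definition 1 justify every differentiation under the integral and every integration by parts below.

Bayes' rule gives
$$\nabla\log p=\bar s,\qquad \nabla\bar v=\bar J+C_{vs},\qquad \nabla\bar s=\bar L+C_{ss}.\tag{6}$$
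The product channel also satisfies (2). Differentiating (2) once more and averaging over $X^n$ gives
$$\partial_tp=-\operatorname{div}(p\bar v),\qquad \partial_t^2p=\sum_{k,l}\partial_k\partial_l\big(p\,\overline{v_kv_l}\big)-\operatorname{div}(p\bar a).$$
Integrating by parts,
$$\int\frac{(\partial_tp)^2}{p}=\mathbb E\Big[\operatorname{tr}\big((\nabla\bar v)^2\big)-\bar v^{\mathsf T}(\nabla\bar s)\bar v\Big],$$
$$\int\partial_t^2p\,\log p=\mathbb E\Big[\operatorname{tr}\big(\overline{vv^{\mathsf T}}\,\nabla\bar s\big)+\bar a\cdot\bar s\Big].$$
The second derivative of the differential entropy $h(Y_t^n)$ is minus the sum of these two integrals. Therefore
$$\frac{d}{dt}h(Y_t^n)=-\mathbb E[\bar v\cdot\bar s],\qquad \frac{d^2}{dt^2}h(Y_t^n)=-\mathbb E\Big[\operatorname{tr}\big((\nabla\bar v)^2\big)+\operatorname{tr}(C_{vv}\nabla\bar s)+\bar a\cdot\bar s\Big].$$

The same formulas for a deterministic input show that the first two derivatives of $h(Y_t^n|X^n)$ are $-\mathbb E[v\cdot s]$ and $-\mathbb E[\operatorname{tr}(J^2)+a\cdot s]$. Subtracting gives $I'=\mathbb E\operatorname{tr}C_{vs}$, as claimed. With (6), it also gives
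$$\begin{aligned}I''={}&-\mathbb E\Big[\operatorname{tr}(C_{vs}^2)+\operatorname{tr}(C_{vv}C_{ss})\Big]\\&+\mathbb E\Big[\operatorname{tr}\big((J-\bar J)^2\big)-2\operatorname{tr}(\bar JC_{vs})-\operatorname{tr}(\bar LC_{vv})+\operatorname{tr}C_{as}\Big].\end{aligned}\tag{7}$$

Only the first line of (7) couples different coordinates, and it has a definite sign. Given $Y_t^n$, let $(\tilde v,\tilde s)$ and $(\tilde v',\tilde s')$ be independent copies of $(v-\bar v,\,s-\bar s)$. Expanding the square shows that
$$\operatorname{tr}(C_{vs}^2)+\operatorname{tr}(C_{vv}C_{ss})=\tfrac12\,\mathbb E\big[(\tilde v\cdot\tilde s'+\tilde v'\cdot\tilde s)^2\,\big|\,Y_t^n\big]\ge0.\tag{8}$$

Since $J$ and $L$ are block diagonal, the second line of (7) is a sum of $n$ single-coordinate terms. By the Cauchy–Schwarz and Jensen inequalities, each has absolute value at most
$$\|J\|_2^2+2\|J\|_2\|v\|_4\|s\|_4+\|L\|_2\|v\|_4^2+\|a\|_2\|s\|_2.$$
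Thus $I''\le n\kappa$. For $n=1$, the quantity in (8) is at most $2\operatorname{tr}C_{vv}\operatorname{tr}C_{ss}$, whose mean is at most $2\|v\|_4^2\|s\|_4^2$. This gives $I''\ge-\kappa$. ∎

### B. Distortion at the Eavesdropper

Fix any code. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and write $(X,B,W)=(X_Q,B_Q,W_Q)$. Put
$$U_0=(Q,M,W^{\setminus Q}),\qquad \Delta_n=\tfrac1n\big[I(X^n;B^n|M)-I(X^n;W^n|M)\big].$$
The eavesdropper's least distortion is exactly $\delta_w(U_0,W)$.

**Lemma 3.** *There is a degraded version $U$ of $U_0$ with $\Delta(U)\ge\Delta_n-r(\epsilon)$.*

*Proof for smooth side information.* Take $U=U_0$ and $F(t)=\frac1nI(X^n;Y_t^n|M)$. Apply Lemma 2 conditionally on each value of $M$. Since $(U,W)$ is equivalent to $(Q,M,W^n)$, we have $F'(0)=\Gamma(U)$. Hence
$$\Delta_n=F(\epsilon)-F(0)\le\epsilon\Gamma(U)+\tfrac12\kappa\epsilon^2.$$
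Lemma 2 with $n=1$, applied conditionally on each value of $U$, gives $\Delta(U)\ge\epsilon\Gamma(U)-\frac12\kappa\epsilon^2$. Combining the two inequalities proves the claim. ∎

*Proof for very noisy side information.* All implied constants depend only on the family of channels.

For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, let $Y_{\alpha,\beta}$ equal $W$ with probability $\alpha$, $B$ with probability $\beta$, and an erasure otherwise. The choice is independent of the source and is revealed. Define
$$F(\alpha,\beta)=\tfrac1nI(X^n;Y^n_{\alpha,\beta}|M),\qquad U_{\alpha,\beta}=(Q,M,Y_{\alpha,\beta}^{\setminus Q}).$$
For any product channel,
$$I(X^n;Y^n|M)=I(X^n;Y^{\setminus i}|M)+I(X_i;Y_i|M,Y^{\setminus i}).\tag{9}$$
Differentiating in the parameters of one coordinate at a time gives
$$\partial_\alpha F=I(X;W|U_{\alpha,\beta}),\qquad \partial_\beta F=I(X;B|U_{\alpha,\beta}).$$
These derivatives are nonnegative and $O(\epsilon)$. By (1), they are nonincreasing in both arguments.

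Compare $Y_{\alpha,\beta}$ with the Gaussian channel
$$\big(\sqrt{\epsilon\alpha}\,f_W(X)+N,\ \sqrt{\epsilon\beta}\,f_B(X)+N'\big).$$
Uniformly over input distributions, both channels carry information
$$\tfrac\epsilon2\big(\alpha\operatorname{Var}f_W(X)+\beta\operatorname{Var}f_B(X)\big)+O(\epsilon^{3/2}).$$
For the first channel this is (3). For the second, integrate the gradient in Lemma 1. By Pinsker's inequality, an observation carrying $O(\epsilon)$ nats lowers the mean conditional variance of a bounded vector by $O(\epsilon)$.

Now use (9) to replace the channels one coordinate at a time. This shows that $F$ is uniformly within $O(\epsilon^{3/2})$ of its Gaussian counterpart, which is concave in $(\alpha,\beta)$ by Lemma 1.

Let $\tau=\epsilon^{1/3}$, and consider $\alpha=1-j\tau$ for the integers $0\le j<\lceil\epsilon^{-1/6}\rceil$. For at least one of these values,
$$\partial_\alpha F(\alpha-\tau,0)-\partial_\alpha F(\alpha,0)=O(\epsilon^{7/6}),$$
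because these nonnegative differences sum to $O(\epsilon)$. Fix this $\alpha$ and take $U=U_{\alpha-\tau,0}$, which is obtained from $U_0$ by independent erasures. Passing through the point $(\alpha-\tau,0)$ and using monotonicity of the derivatives,
$$\frac{F(\alpha-\tau,\tau)-F(\alpha,0)}{\tau}\le I(X;B|U)-I(X;W|U_{\alpha,0})\le\Delta(U)+O(\epsilon^{7/6}).$$
Approximate concavity on the segment from $(\alpha,0)$ to $(0,\alpha)$ bounds the same quotient from below by
$$\frac{F(0,\alpha)-F(\alpha,0)}{\alpha}-O\big(\epsilon^{3/2}/\tau\big)\ge\Delta_n-O(\epsilon^{7/6}).$$
The last step uses $\Delta_n=F(0,1)-F(1,0)$, the derivative bounds, and $1-\alpha\le\epsilon^{1/6}\le\frac12$. ∎

### C. Distortion at the Legitimate Receiver

The performance of a code depends only on $P_{XB}$ and $P_{XW}$. We may therefore choose the coupling of $B$ and $W$ given $X$. We choose it so that, for each $b$, the channel $P_{W|X,B=b}$ satisfies
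$$I(A;W)\le\eta(b)\,I(A;X)\quad\text{for every law of }(A,X),\tag{10}$$
where $\eta:=(\mathbb E\,\eta(B)^2)^{1/2}=O(\epsilon)$.

In the smooth case, use the maximal coupling. Given $B=b$, the output $W$ equals $b$ with probability at least $1-\eta(b)$ for every input, where
$$\eta(b)=\max_x\Big(1-\frac{w_0(b|x)}{w_\epsilon(b|x)}\Big)_+\le\epsilon\max_{t,x}|\partial_t\log w_t(b|x)|.$$
The channel is thus a degraded version of an erasure channel that reveals $X$ with probability $\eta(b)$, which gives (10). The growth conditions give $\eta=O(\epsilon)$.

In the very noisy case, make $B$ and $W$ independent given $X$. Bound relative entropy by $\chi^2$-divergence and then apply Pinsker's inequality:
$$I(A;W)\le2\epsilon\,\mathbb E\|P_{X|A}-P_X\|_1^2\le4\epsilon I(A;X).$$

Now define
$$V_0=(Q,M,B^{\setminus Q}),\qquad V=(Q,M,B^{\setminus Q},W^{\setminus Q}).$$
The variable $U$ of Lemma 3 satisfies $U-V-X-(B,W)$.

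**Lemma 4.** *A code of rate at most $R$ and legitimate distortion at most $D_b$ satisfies $\delta_b(V,B)\le D_b$, $I(X;V|B)\le R+\eta\ell$, and*
$$\Delta_n\ge\Delta(V)-\eta\sqrt{\ell\,\big(R-R_{\rm WZ}(D_b)+\eta\ell\big)}.$$

*Proof.* The legitimate receiver observes $(V_0,B)$, so $\delta_b(V,B)\le\delta_b(V_0,B)\le D_b$. Since the source is memoryless,
$$nR\ge I(X^n;M|B^n,W^n)\ge nI(X;V|B,W).$$
By (10), $I(X;W|B)\le\eta\ell$. Hence $I(X;V|B)\le R+\eta\ell$. Also $I(X;V_0|B)\ge R_{\rm WZ}(D_b)$, and $V_0$ is a function of $V$. Therefore
$$I(X;V|V_0,B)\le R-R_{\rm WZ}(D_b)+\eta\ell.\tag{11}$$

Write $n\Delta_n=I(X^n;B^n|M,W^n)-I(X^n;W^n|M,B^n)$. The chain rule and (1) give
$$I(X^n;B^n|M,W^n)=\sum_iI(X_i;B_i|M,W^n,B^{i-1})\ge nI(X;B|V,W),$$
$$I(X^n;W^n|M,B^n)=\sum_iI(X_i;W_i|M,B^n,W^{i-1})\le nI(X;W|V_0,B).$$
Moreover, $I(X;W|V_0,B)=I(X;W|V,B)+I(V;W|V_0,B)$ and $\Delta(V)=I(X;B|V,W)-I(X;W|V,B)$. It follows that
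$$\Delta_n\ge\Delta(V)-I(V;W|V_0,B).$$
Let $\iota(b)=I(X;V|V_0,B=b)$, which is at most $\ell$. By (10) and the Cauchy–Schwarz inequality,
$$I(V;W|V_0,B)\le\mathbb E[\eta(B)\iota(B)]\le\eta\sqrt{\ell\,I(X;V|V_0,B)}.$$
Inequality (11) completes the proof. ∎

### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take a code as in Definition 2, and let $U$ be given by Lemma 3. Since $U$ is a degraded version of $U_0$,
$$\delta_w(U,W)\ge\delta_w(U_0,W)\ge D_w-\gamma.$$

In the lossless case, Fano's inequality gives $\frac1nH(X^n|M,B^n)\le\gamma'$, where $\gamma'=\gamma\ell+1/n$. Hence $R+\gamma\ge H(X|B)-\gamma'$, and
$$\Delta_n=\tfrac1n\big[H(X^n|M,W^n)-H(X^n|M,B^n)\big]\ge-\gamma'.$$
Lemma 3 then gives $\Delta(U)\ge-r(\epsilon)-\gamma'$. In the lossy case, combine Lemma 3 with Lemma 4, applied to $R+\gamma$ and $D_b+\gamma$.

In either case, reduce the auxiliary alphabets by Property 1. Let $\gamma\to0$ and $n\to\infty$, and pass to a convergent subsequence. The same compactness gives $R_{\rm WZ}(D_b+\gamma)\to R_{\rm WZ}(D_b)$. ∎

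*Proof of Theorem 3.* For necessity, apply Theorem 2 to achievable points at $\epsilon_k\to0$ that converge to the given point. In part (b), (4) and compactness show that the lower limit of their Wyner–Ziv rates is at least $R$. The right side of (5) is therefore $o(\epsilon_k)$. Divide the inequality for $\Delta$ by $\epsilon_k$, and take a convergent subsequence of the auxiliary distributions. The stated conditions follow from (4).

For sufficiency, time-share the given auxiliary variables with those in the hypothesis, giving the latter weight $\rho>0$. The inequality for $\Gamma$ becomes strict, and the other quantities change by $O(\rho)$. By (4), the inequality for $\Delta$ is strict for all small $\epsilon$, so Theorem 1 applies. Finally, let $\rho\to0$ sufficiently slowly with $\epsilon$. ∎

### E. Proof of Theorem 4

*Converse.* For a code and an SNR matrix $S'$, let
$$E(S')=\frac1n\sum_i\mathbb E\operatorname{Cov}(X_i|M,Y^n_{S'}).$$
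This matrix is nonincreasing in $S'$ and is at most $(K^{-1}+S')^{-1}$. Apply Lemma 1 to $X^n$ given each value of $M$. The gradient of a concave function is monotone, so for all $S',S''\succeq0$,
$$\operatorname{tr}\big((S''-S')(E(S')-E(S''))\big)\ge0.\tag{12}$$
The Gaussian maximum entropy bound and the concavity of $\log\det$ give
$$\frac1n\log|\mathcal M|\ge\frac1nI(X^n;M|Y^n_{S'})\ge\frac12\log\frac{\det(K^{-1}+S')^{-1}}{\det E(S')}.\tag{13}$$

Take codes that approach the limit point as $\epsilon\to0$. Along a subsequence,
$$E(S+\epsilon A_W)\to E_1,\qquad E(S+\epsilon A_B)\to E_B,\qquad E(S+\sqrt\epsilon\,I)\to E_+.$$
Then $E_1\preceq K_0$, $D_w\le\operatorname{tr}(\Lambda_wE_1)$ and $D_b\ge\operatorname{tr}(\Lambda_bE_B)$. By (13), $E_+\succ0$ and $R\ge\frac12\log(\det K_0/\det E_+)$.

Let $\mathcal K=\{G:E_+\preceq G\preceq E_B\}$. Fix $\Psi\succeq0$, and let $G$ be a cluster point of $E(S+\epsilon(A_B+\Psi))$. Monotonicity gives $G\in\mathcal K$. Inequality (12) with $S'=S+\epsilon A_W$ gives
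$$\operatorname{tr}\big((A+\Psi)(E_1-G)\big)\ge0.\tag{14}$$

Thus, for each $\Psi\succeq0$, some $G\in\mathcal K$ satisfies (14). The set $\mathcal K$ is compact and convex, and the left side of (14) is affine in each of $G$ and $\Psi$. By the minimax theorem [15], one matrix $E_2\in\mathcal K$ satisfies (14) for all $\Psi\succeq0$.

Taking $\Psi=0$ gives the trace condition. Letting $\Psi$ grow in each direction gives $E_2\preceq E_1$. The rate and legitimate distortion conditions follow from $E_+\preceq E_2\preceq E_B$.

*Achievability.* Let $u$ be a sufficiently short vector with $u^{\mathsf T}Au>0$. The pair $(K_0,K_0-uu^{\mathsf T})$ satisfies the trace condition strictly. By taking convex combinations with this pair, we may assume that $\operatorname{tr}(A(E_1-E_2))>0$.

Let $U$ be a Gaussian observation of $X$ with SNR matrix $E_1^{-1}-K_0^{-1}$. Let $V$ consist of $U$ and a further observation with independent noise and SNR matrix $E_2^{-1}-E_1^{-1}$. Then
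$$\Delta(U)-\Delta(V)=\tfrac\epsilon2\operatorname{tr}\big(A(E_1-E_2)\big)+O(\epsilon^2),$$
which is positive for small $\epsilon$. The rate and distortions in Theorem 1 converge to the stated values.

It remains to justify Theorem 1 for this source at a fixed $\epsilon$. Let $\tilde X$ be finite-valued quantizations converging to $X$ in mean square. Generate $(\tilde U,\tilde V)$ from $\tilde X$ through the same Gaussian channels. The law of $(X,B,W,\tilde U,\tilde V)$ converges in total variation to that of $(X,B,W,U,V)$.

Both $I(\tilde V;B)$ and $I(X;\tilde V|B)$ are lower semicontinuous under this convergence. Their sum is $I(X;\tilde V)$, whose upper limit is at most $I(X;V)$ by the Gaussian maximum entropy bound. Hence each converges. The same argument applies with $\tilde U$ in place of $\tilde V$, and with $W$ in place of $B$. The least mean squared errors also converge, as one sees by first truncating $X$.

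Finally, for every observation, replacing $X$ by $\tilde X$ changes the least root mean squared error by $O\big((\mathbb E|X-\tilde X|^2)^{1/2}\big)$. Restricting estimates to a fine finite grid in the convex hull of the range of $\tilde X$ changes it by at most a constant times the mesh. Theorem 1 for the finite source $\tilde X$ therefore supplies the required codes. ∎

## V. Example

Let $X$ be uniform on $\{1,2,3\}$. Compression is lossless, and $d_w$ is Hamming distortion. Each receiver has a very noisy detector for one symbol. For $b,w\in\{-1,1\}$ and a fixed $0<\lambda\le1$,
$$P_{B|X}(b|x)=\tfrac12\big(1+b\sqrt{\lambda\epsilon}\,1\{x=1\}\big),\qquad P_{W|X}(w|x)=\tfrac12\big(1+w\sqrt\epsilon\,1\{x=2\}\big).$$
The channels are incomparable, since each is blind to a pair of symbols that the other can distinguish. As $\epsilon\to0$, the outer bound of [1] gives only $D_w\le2/3$. We show that, at every rate $R\ge\log3$, the largest limiting distortion is
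$$D_w^*=\frac{4+2\lambda}{3(4-\lambda)}.$$

Write $p=P_{X|U}$. Then
$$\delta_w(U,T)=1-\mathbb E\max_xp_x,\qquad 2\Gamma(U)=\mathbb E\big[\lambda p_1(1-p_1)-p_2(1-p_2)\big].$$

For the lower bound, let $U$ be an erasure with probability $u$, and equal $1\{X=2\}$ otherwise. The distortion is $(1+u)/3$, and $36\,\Gamma(U)=\lambda(3+u)-4u$. The choice $u=0$ verifies the hypothesis of Theorem 3(a). The choice $u=3\lambda/(4-\lambda)$ attains $D_w^*$.

For the upper bound, write $p=(t+z,\,1-2t,\,t-z)$, where $|z|\le t\le\frac12$, $\mathbb Et=\frac13$ and $\mathbb Ez=0$. Then
$$2\Gamma(U)=(4-\lambda)\mathbb Et^2-\frac{2-\lambda}{3}+\frac{2\lambda}{3}\mathbb E[z(1-3t)]-\lambda\mathbb Ez^2.$$
Since $\lambda\le1$, the condition $\Gamma(U)\ge0$ implies
$$\mathbb E\Big[6t^2+\tfrac43|z|\,|1-3t|\Big]\ge\frac{2(2-\lambda)}{4-\lambda}.$$
We also have the pointwise bound
$$1-\max_xp_x\le4t-6t^2-\tfrac43|z|\,|1-3t|.$$
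For $t\le\frac13$, the right side exceeds $1-p_2=2t$ by $(1-3t)(2t-\frac43|z|)\ge0$. For $t\ge\frac13$, it exceeds $1-t-|z|$ by $(3t-1)(1-2t)+|z|\big(1-\frac43(3t-1)\big)\ge0$. Taking expectations gives
$$\delta_w(U,T)\le\frac43-\frac{2(2-\lambda)}{4-\lambda}=D_w^*.$$

## VI. Conclusion

We have derived a converse that accounts for the eavesdropper's use of the message when the two side informations are not ordered. For nondegenerate smooth or very noisy side information, it shows that the superposition scheme of [1] is optimal as the receivers become equally informed, both losslessly and at the Wyner–Ziv rate. In the nondegenerate quadratic Gaussian problem, the scheme is optimal in this limit at every rate.

The bounds are proved to meet only in the limit. Finite-output channels of fixed strength, including the erasure and binary symmetric pair in [1], are not covered. For lossy compression of a finite source above the Wyner–Ziv rate, the gap in (5) remains.
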